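# A Proximal Term Can Make the Power Augmented Lagrangian Method Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power *Augmented Lagrangian Method* (ALM) penalizes the constraints by a norm raised to the power $1+1/p$ and has fast global rates on convex problems. We ask whether it remains convergent, as the classical ALM does, when the usual quadratic proximal term is added to the primal update. For every $p>1$ and all constant step-sizes the answer is negative. We construct finite-dimensional convex problems with linear equality constraints and a saddle point on which the exact method, without averaging and suitably initialized, stays away from feasibility while the cost tends to infinity. With the $(p+1)$-norm this happens for a problem with 20 variables and a unique saddle point. With the Euclidean norm we prove that the iterates approach the set of saddle points whenever this set is nonempty and bounded, and we show by example that boundedness cannot be dropped.

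**AMS Subject Classification:** 65K05 · 90C25 · 47H05

## 1 Introduction

Augmented Lagrangian methods with nonquadratic penalties were studied by Bertsekas [2] and Luque [8]. Oikonomidis, Bodard, Laude and Patrinos [10] analyzed the *power* ALM, whose dual prox-function is the Euclidean norm or the $(p+1)$-norm raised to the power $p+1$. Without averaging and under bounded dual level-sets, they obtain the rate $O(k^{-p})$ for the dual suboptimality. For linear equality constraints they obtain $O(k^{-p^2/(p+1)})$ for the infeasibility and the error in the cost. Their gradient-based stopping rule requires the cost to have a bounded domain.

For $p=1$ the standard way to remove that requirement is Rockafellar's proximal method of multipliers [12], on which solvers such as QPALM [4] are built. A quadratic proximal term makes the subproblems strongly convex, and the method converges whenever a saddle point exists. It is natural to expect the same for $p>1$.

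The closest earlier work is that of Laude and Patrinos [7]. Their anisotropic proximal point algorithm for monotone inclusions covers this scheme, and they show that its limit points are solutions. This leaves the question whether limit points exist. Other failures of non-Euclidean methods are known, such as the noncontraction of gradient flows [9] and the nonconvergence of a ball-constrained gradient method in the maximum norm [11], but they concern pure minimization. Even a counterexample for a general monotone operator would not settle the question, since here the operator must come from one convex function and one matrix.

We prove the following for every $p>1$, for exact updates with constant step-sizes and without averaging.

- With the Euclidean norm, the iterates approach the set of saddle points if this set is nonempty and bounded.
- With the Euclidean norm, the method can diverge if a saddle point is only assumed to exist. In this case it is the classical proximal method of multipliers with the implicit penalty schedule identified in [10].
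- With the $(p+1)$-norm, the method can diverge even if the saddle point is unique and the cost is coercive and strongly convex near the solution. The guarantees of [10] hold on the same problem once the proximal term is removed.

We prescribe the iterates first and interpolate a convex function afterwards, a familiar strategy [3, 13]. The Euclidean example uses a resonance between frequencies in ratio $1:2$, of the kind found in the normal form of the Kirchhoff equation [1]. The other example uses the fact that an odd nonlinearity can reverse the sign of a mean, which also underlies counterexamples for stochastic sign descent [5].

Section 2 states the results and proves the positive one. Section 3 reduces divergence to inequalities for a curve, and Sections 4 and 5 construct the two curves. Two auxiliary lemmas are proved in the appendix.

### Notation

We write $|\cdot|$ for the Euclidean norm and $\Gamma_0(\mathbb R^n)$ for the proper lsc convex functions. The vector $v^{[q]}$ has entries $\operatorname{sign}(v_i)|v_i|^q$. A bar denotes the mean over $[0,2\pi]$. For a function of time, $v_t=v(t)$, and *antiperiodic* means $v_{t+\pi}=-v_t$. For two times $s,t$ we set
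$$T=\max\{s,t\},\qquad \Delta=\operatorname{dist}(t-s,2\pi\mathbb Z),$$
and $[s,t]$ is the interval between them in either order. Positive constants $c,C$ may change from line to line. Both examples use
$$P(t)=\cos t-\sin 2t,\qquad P(t)^2=1-\sin t+\tfrac12\cos2t-\sin3t-\tfrac12\cos4t .$$

## 2 The proximal power augmented Lagrangian method

### 2.1 Problem class and algorithm

For $f\in\Gamma_0(\mathbb R^n)$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ consider
$$\text{minimize } f(x)\quad\text{subject to } Ax=b, \tag{2.1}$$
with Lagrangian $L(x,y)=f(x)+\langle y,Ax-b\rangle$. Fix $p>1$ and let $q=1/p$, $\phi=\frac1{p+1}\|\cdot\|^{p+1}$ and $J=\nabla\phi^*$. Thus $Jh=|h|^{q-1}h$ for the Euclidean norm and $Jh=h^{[q]}$ for the $(p+1)$-norm. Both maps are $q$-Hölder continuous. Given $\lambda,\gamma>0$, the method reads
$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ L(x,y^k)+\lambda\phi^*(Ax-b)+\tfrac1{2\gamma}|x-x^k|^2,\\
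y^{k+1}&=y^k+\lambda J(Ax^{k+1}-b).
\end{aligned}\tag{2.2}
$$
Deleting the quadratic term gives the exact power ALM of [10] without averaging.

By rescaling $x$, the constraint and the multiplier, we may assume $\lambda=\gamma=1$ in all proofs. Then (2.2) is equivalent to
$$g^k\in\partial f(x^k)+A^\top y^k,\quad h^k=b-Ax^k,\quad x^k=x^{k-1}-g^k,\quad y^k=y^{k-1}-Jh^k. \tag{2.3}$$

### 2.2 Main results

**Theorem 2.1.** *Let $p>1$ and $\lambda,\gamma>0$, and let $\|\cdot\|$ be the Euclidean norm.*

*(i) If the set of saddle points is nonempty and bounded, then from every starting point the iterates (2.2) are bounded and all their limit points are saddle points. Moreover, $Ax^k\to b$ and $f(x^k)$ tends to the optimal value.*

*(ii) There are an instance of (2.1) that has a saddle point, with $n$ and $m$ depending only on $p$, and a starting point such that*
$$\inf_k|Ax^k-b|>0\qquad\text{and}\qquad f(x^k)\to+\infty. \tag{2.4}$$

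**Theorem 2.2.** *Let $p>1$ and $\lambda,\gamma>0$, and let $\|\cdot\|$ be the $(p+1)$-norm. There is an instance of (2.1) with $n=20$ and $m=11$ such that:*

*(i) $A$ is surjective, $f$ is coercive, the saddle point $(x^\star,y^\star)$ is unique, and $f$ is analytic with positive definite Hessian near $x^\star$;*

*(ii) for some starting point the iterates (2.2) satisfy (2.4) and $\liminf_k|y^k|/k>0$.*

### 2.3 Convergence under bounded solution sets

*Proof of Theorem 2.1(i).* After translating $x$ and $y$ and adding an affine function to $f$, we may assume that $(0,0)$ is a saddle point, $b=0$ and $f\ge f(0)=0$. Then $f^*\ge0$.

Let $z^k=(x^k,y^k)$, $v^k=(g^k,h^k)$ and $E(g,h)=\frac12|g|^2+\phi^*(h)$, so that $z^k=z^{k-1}-\nabla E(v^k)$. As in [7], monotonicity gives $\langle\nabla E(v^{k+1}),v^k-v^{k+1}\rangle\ge0$. Hence $E(v^k)-E(v^{k+1})$ dominates the Bregman distance $D_E(v^k,v^{k+1})$. It follows that $v^k$ is bounded and $v^{k+1}-v^k\to0$.

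Put $F^k=f(x^k)$ and $G^k=f^*(g^k-A^\top y^k)$. The nonnegative lsc convex functions $f(x)+|Ax|$ and $f^*(g-A^\top y)+|g|$ have nonempty bounded zero sets, so they grow at least linearly. For some $a>0$ we therefore have
$$F^k\ge 2a|x^k|-C,\qquad G^k\ge 2a|y^k|-C .$$
The Fenchel–Young inequality gives
$$F^k+G^j\ge\langle g^j,x^k\rangle+\langle h^k,y^j\rangle,\qquad\text{with equality for } j=k. \tag{2.5}$$
Choose finitely many indices $j$ such that every $v^k$ is within distance $a$ of one of these $v^j$. Using (2.5) for such a pair in both orders yields
$$F^k\ge\langle g^k,x^k\rangle-a|x^k|-C,\qquad G^k\ge\langle h^k,y^k\rangle-a|y^k|-C .$$
Together with the equality case, this shows
$$\langle h^k,y^k\rangle\ge 2a|y^k|-a|x^k|-C,\qquad \langle g^k,x^k\rangle\ge 2a|x^k|-a|y^k|-C .$$

Suppose that $R_k=\max\{|x^k|,|y^k|\}\ge C/a$. If $R_k=|y^k|$, then $\langle h^k,y^k\rangle\ge0$. Since $Jh^k$ is a nonnegative multiple of $h^k$, we get $|y^{k-1}|\ge|y^k|$. The case $R_k=|x^k|$ is analogous. Thus $R_k\le\max\{R_{k-1},C/a\}$, and $z^k$ is bounded.

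If $v^k\to v$ along a subsequence, then $z^{k+i}-z^k\to-i\nabla E(v)$ along it for every $i$, which forces $v=0$. Hence $v^k\to0$. The claims follow from the closedness of $\partial f$ and from $0\le F^k\le\langle v^k,z^k\rangle$. ∎

## 3 From curves to convex problems

Put $N=3p$. Let $g$ and $h$ be bounded Lipschitz curves on $[t_0,\infty)$, $t_0\ge1$, with values in $\mathbb R^d$ and $\mathbb R^m$. Let $w$ be continuous with $\frac12t^N\le w_t\le2t^N$. This weight will be the number of iterations per unit of time. Define
$$x_t=-\int_{t_0}^t gw,\qquad y_t=-\int_{t_0}^t(Jh)w,\qquad \ell_t=\int_{t_0}^t\big(\langle h,Jh\rangle-|g|^2\big)w,$$
$$F=\ell+\langle h,y\rangle,\qquad G=\langle g,x\rangle-\ell .$$
The counterpart of the gap in (2.5) is
$$
\begin{aligned}
B(s,t)&=F_t+G_s-\langle g_s,x_t\rangle-\langle h_t,y_s\rangle\\
&=\int_s^t\big(\langle g_s-g_\tau,g_\tau\rangle+\langle h_\tau-h_t,Jh_\tau\rangle\big)w_\tau\,d\tau .
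\end{aligned}\tag{3.1}
$$

**Lemma 3.1.** *Suppose that $\inf|h|>0$ and that for all large $s,t$*
$$B(s,t)\ge cT^{N-2}(t-s)^2,\qquad F_t\ge ct^N,\qquad G_t\ge ct^N. \tag{3.2}$$
*Then there are an instance of (2.1) with $n=d+m$ that has a saddle point, and a run of (2.2) that satisfies (2.4). If also $|x_t|=O(F_t)$ and $|y_t|=O(G_t)$, the instance can be given the properties in Theorem 2.2(i).*

*Proof.* Define $t_k$ by $\int_{t_0}^{t_k}w=k$. Then $k\asymp t_k^{N+1}$ and $t_k-t_{k-1}\asymp t_k^{-N}$. Write $\hat\tau=t_k$ for $\tau\in(t_{k-1},t_k]$. Set $g^k=g(t_k)$, $h^k=h(t_k)$ and
$$x^k=-\int_{t_0}^{t_k}g_{\hat\tau}w_\tau,\qquad y^k=-\int_{t_0}^{t_k}(Jh_{\hat\tau})w_\tau,\qquad \ell^k=\int_{t_0}^{t_k}\big(\langle h_\tau,Jh_{\hat\tau}\rangle-\langle g_\tau,g_{\hat\tau}\rangle\big)w_\tau .$$
Then $x^k=x^{k-1}-g^k$ and $y^k=y^{k-1}-Jh^k$. Form $F^k$, $G^k$ and $B^{jk}$ from these data as above.

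Replacing $\tau$ by $\hat\tau$ changes $g$ and $Jh$ by $O(\tau^{-Nq})=O(\tau^{-3})$. So $x^k,y^k,F^k,G^k$ differ from their continuous versions at $t_k$ by $O(t_k^{N-2})$. In the integral (3.1) only the second factor of each inner product changes, while the first is $O(|t-s|)$. With $s=t_j$ and $t=t_k$ this gives
$$B^{jk}=B(s,t)+O\big(T^{N-3}(t-s)^2\big).$$

Let $e^j=h^{j-1}-h^j$ and define affine functions on $\mathbb R^d\times\mathbb R^m$ by
$$a_j(x,u)=F^j+\langle g^j,x-x^j\rangle+\langle y^j+e^j,u-h^j\rangle .$$
Then
$$F^k-a_j(x^k,h^k)=B^{jk}-\langle e^j,h^k-h^j\rangle,\qquad a_j(0,0)=-G^j-\langle e^j,h^j\rangle .$$
Adjacent gaps of the grid are comparable, so $\langle e^j,h^k-h^j\rangle=O((t_k-t_j)^2)$. By (3.2) there is $k_0$ such that $a_j(x^k,h^k)\le F^k$, $a_j(0,0)\le-G^j/2$ and $F^k,G^k\ge1$ for all $j,k\ge k_0$.

Let $f=\max\{f_0,\sup_{j\ge k_0}a_j\}$ with $f_0=0$, and let $A(x,u)=-u$ and $b=0$. Since $f\ge f(0)=0$, the origin is a saddle point. Moreover, $f(x^k,h^k)=F^k$ and $(g^k,y^k+e^k)\in\partial f(x^k,h^k)$. So the primal points $(x^k,h^k)$ and multipliers $y^k$, $k\ge k_0$, satisfy (2.3) and (2.4).

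Under the additional hypothesis take instead $f_0=\epsilon(\sqrt{1+|x|^2}-1+|u|^2)$, with $\epsilon>0$ so small that $f_0(x^k,h^k)\le F^k$ for $k\ge k_0$. Since $|y^j|=O(G^j)$, all these $a_j$ are negative on a fixed neighborhood of the origin. There $f=f_0$, and $f\ge f_0$ everywhere. This gives the stated properties. ∎

Both constructions use *drift coordinates*. Suppose that a coordinate of $g$ or $h$ equals $v_\tau=\epsilon\tau^{-a}$ with $a,\epsilon>0$. Let $\tilde v$ be the same coordinate of $g$ or $Jh$, respectively, and assume $\tilde v_\tau\ge c\tilde v_T>0$ for $\tau\le T$. Its contribution to (3.1) is the integral over $[s,t]$ of $|v_\tau-v_s|\tilde v_\tau w_\tau$ or $|v_\tau-v_t|\tilde v_\tau w_\tau$, respectively. Keeping only the upper half of the interval shows that it is at least
$$c\,v_T\tilde v_T\,T^{N-1}(t-s)^2 . \tag{3.3}$$

## 4 Divergence for the Euclidean norm

We need an oscillation that slows down forever while its energy $E$ stays away from zero. We start from an approximate periodic orbit and let it travel through fresh coordinates. This makes the gap positive off the diagonal and leaves room for slowing down. Two drift coordinates then allow old coordinates to be used again.

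For curves $X,Y$ and a positive function $\nu$, put $g=-\dot X$ and $H=-\nu\dot Y$, and let $\Lambda$ be a primitive of $\nu|\dot Y|^2-|g|^2$. Define
$$\mathcal F=\Lambda+\langle H,Y\rangle,\qquad \mathcal G=\langle g,X\rangle-\Lambda,$$
$$S(s,t)=\langle g_s,X_t\rangle+\langle H_t,Y_s\rangle,\qquad \mathcal B(s,t)=\mathcal F_t+\mathcal G_s-S(s,t).$$
Thus $\mathcal B$ is (3.1) with $w=1$ and with $H,-\dot Y$ in place of $h,Jh$. On the diagonal $s=t$ we have
$$
\begin{gathered}
S=\mathcal F+\mathcal G,\qquad \partial_tS=\dot{\mathcal F},\qquad\partial_sS=\dot{\mathcal G},\\
\partial_s\partial_tS=\langle\dot H,\dot Y\rangle-\langle\dot g,g\rangle,\qquad \partial_s\partial_t^2S=\langle\ddot H,\dot Y\rangle-|\dot g|^2 .
\end{gathered}\tag{4.1}
$$
If the last two expressions vanish identically, then so do all derivatives of $\mathcal B$ of order at most three on the diagonal.

### 4.1 An approximate periodic orbit

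**Lemma 4.1.** *Let $\rho_t=1+\mu P(2t)$ with $\mu>0$ small. There are smooth curves $X^0,Y^0$ in $\mathbb R^{12}$, each coordinate of which is $\pi$-periodic or antiperiodic, such that for $\nu=1/\rho$*
$$|H^0|^{q-1}=\rho+O(\mu^4),\qquad S^0(s,t)=c_0\mu^3\big(2\cos(t-s)-\tfrac12\cos2(t-s)\big)+O(\mu^4),$$
*where $c_0=\frac{3+q}{8(1-q)^2}$. Identifying $\mathbb R^{12}$ with $\mathbb C^6$, we have $X^0=\big(e^{\mathrm ijt}/(\sqrt6\,j)\big)_{j=1}^6+O(\mu)$ and $Y^0=\mathrm iX^0+O(\mu)$. All estimates also hold for derivatives of any fixed order.*

The proof is given in Appendix A.1.

### 4.2 An exact travelling orbit

Append a constant coordinate in $[0,1]$ to each of $X^0$ and $Y^0$ so that $|X^0|^{-2}$ and $\rho|Y^0|^{-2}$ have the same mean. This affects neither $|H^0|$ nor $S^0$. There are then functions $\alpha,\beta$ vanishing at $0$ such that $\alpha_t-t$ and $\beta_t-t$ are $\pi$-periodic and
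$$\dot\alpha|X^0|^2=\dot\beta|Y^0|^2/\rho=\text{const}. \tag{4.2}$$

Let $\zeta(a)$ be a positive multiple of $\sin^8(\pi a/9)$ on $[0,9]$ and zero elsewhere. For unit vectors $\mathbf e_n$, $n\in\mathbb Z$, any nine consecutive ones of which are orthonormal, put $\mathbf e(a)=\sum_n\zeta(a-n)\mathbf e_n$. On $[0,9]$ the squares of $\zeta,\zeta',\zeta''$ are trigonometric polynomials of degree at most eight in $2\pi a/9$. Hence $|\mathbf e|$, $|\mathbf e'|$ and $|\mathbf e''|$ are constant. We normalize $|\mathbf e|=1$.

Let $U(a,a')=1-\sum_n\zeta(a-n)\zeta(a'-n)\in[0,1]$. If all $\mathbf e_n$ are orthonormal, then $\mathbf e$ is an injective immersion and $U=\frac12|\mathbf e(a)-\mathbf e(a')|^2$. With $r=\min\{1,|a-a'|\}$ this gives
$$U\asymp r^2,\qquad \nabla U=O(r),\qquad(\partial_1+\partial_2)U=O(r^2),\qquad\nabla(\partial_1+\partial_2)U=O(r). \tag{4.3}$$

Set $\delta=\mu^{7/2}$ and choose $0<\varepsilon\le\mu^{16}$ with $1/\varepsilon\in2\pi\mathbb N$. Define
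$$X=\big(\sqrt{1-\delta}\,X^0\otimes\mathbf e(\varepsilon\alpha),\ X^c\big),\qquad Y=Y^0\otimes\mathbf e(\varepsilon\beta),$$
with a *corrector* $X^c$ to be specified. For a parameter $\sigma\in[0,\mu^4]$ let $\nu$ be the positive root of $\nu^{2/(1-q)}=\nu^2|\dot Y|^2+\sigma$. Then $\nu=1/\rho+O(\mu^4)$ and
$$J(H,\sqrt\sigma)=(-\dot Y,\sqrt\sigma/\nu). \tag{4.4}$$

Put $V=\phi^*(H,\sqrt\sigma)$, so that $\dot V=-\langle\dot H,\dot Y\rangle$. We choose the corrector so that
$$|g|^2=2(E_0-V),\qquad|\dot g|^2=\langle\ddot H,\dot Y\rangle, \tag{4.5}$$
where the constant $E_0$ makes the mean of $\dot\Lambda$ zero. Both right-hand sides are smooth and $\pi$-periodic, since they involve $\mathbf e$ only through its three constant norms.

By Lemma 4.1 and (4.1), the approximate orbit satisfies these conditions up to $O(\mu^4)$. The right-hand sides therefore equal $|\dot X^0|^2+O(\mu^4)$ and $|\ddot X^0|^2+O(\mu^4)$. So (4.5) asks that $g^c=-\dot X^c$ satisfy $|g^c|^2=\delta a_1^2$ and $|\dot g^c|^2=\delta a_2$, for $\pi$-periodic functions $a_1=1+O(\sqrt\mu)$ and $a_2=\frac{91}6+O(\sqrt\mu)$. These estimates also hold for derivatives. A solution in $\mathbb C^2$ is
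$$g^c=\sqrt\delta\,a_1\big(\sqrt{1-\upsilon}\,e^{\mathrm i(\vartheta+\omega)},\ \sqrt\upsilon\,e^{7\mathrm i(\vartheta+\omega)}\big),\qquad \dot\vartheta=\frac{\sqrt{a_2-\dot a_1^2}}{a_1\sqrt{1+48\upsilon}},\quad\vartheta_0=0 .$$
Here $\upsilon\in(0,1)$ is chosen so that $\dot\vartheta$ has mean one, and the constant phase $\omega$ is arbitrary. Then $g^c$ is antiperiodic, and we take $X^c$ antiperiodic as well.

The functions $\Lambda,\mathcal F,\mathcal G$ are $\pi$-periodic and independent of $\omega$ and of the vectors $\mathbf e_n$. We fix the constant in $\Lambda$ by $\overline{\mathcal F}=\overline{\mathcal G}$. Everything depends smoothly on $\sigma$.

**Lemma 4.2.** *For small $\mu$ the following hold uniformly in $\sigma$ and $\omega$.*

*(i) $\mathcal F,\mathcal G=\frac34c_0\mu^3+O(\delta)$ and $|g^c|,|X^c|=O(\sqrt\delta)$. In particular,*
$$\mathcal B^\infty(s,t):=\mathcal F_t+\mathcal G_s-\langle g^c_s,X^c_t\rangle\ge c_0\mu^3 .$$

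*(ii) If $\mathcal B^\circ$ denotes $\mathcal B$ for an orthonormal sequence $(\mathbf e_n)$, then $\mathcal B^\circ(s,t)\ge c(\mu,\varepsilon)\min\{1,|t-s|\}^4$.*

*Proof.* In this proof the constants do not depend on $\mu$ or $\varepsilon$. For $|t-s|\le\pi$ we have $S=S^0+O(\delta)$ in $C^4$. By (4.1) this gives (i), and also
$$\mathcal B^\circ=c_0\mu^3(1-\cos(t-s))^2+O(\delta)\quad\text{in }C^4 .$$
By (4.5) the error vanishes to third order on the diagonal. Hence $\mathcal B^\circ\ge c\mu^3(t-s)^4$ for $|t-s|\le\pi$.

Since $S=-\partial_s\langle X_s,X_t\rangle-\nu_t\partial_t\langle Y_s,Y_t\rangle$, we can write
$$\mathcal B^\circ=\mathcal B^{\rm per}-(1-\delta)\partial_s\big[\langle X^0_s,X^0_t\rangle U(\varepsilon\alpha_s,\varepsilon\alpha_t)\big]-\nu_t\partial_t\big[\langle Y^0_s,Y^0_t\rangle U(\varepsilon\beta_s,\varepsilon\beta_t)\big],$$
where $\mathcal B^{\rm per}$ is $2\pi$-periodic in each variable. For $|t-s|\le\pi$ the last two terms are $O(\varepsilon^2|t-s|)$. By periodicity, $\mathcal B^{\rm per}\ge c\mu^3\Delta^4-C\varepsilon^2\Delta$ everywhere.

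Now let $|t-s|\ge\pi$, and put $r=\min\{1,\varepsilon|t-s|\}\ge\varepsilon$ and $u=U(\varepsilon s,\varepsilon t)$. Both $(\alpha_s,\alpha_t)$ and $(\beta_s,\beta_t)$ differ from $(s,t)$ by a bounded multiple of $(1,1)$ plus $O(\Delta)$. By (4.3), the terms in which the derivative falls on the inner products sum to
$$u(\mathcal B^\infty-\mathcal B^{\rm per})+O(\varepsilon r^2+\varepsilon r\Delta).$$
Up to the same error, the terms in which it falls on $U$ sum to
$$-\varepsilon\,\partial_1U(\varepsilon s,\varepsilon t)\big[(1-\delta)\dot\alpha_s\langle X^0_s,X^0_t\rangle-\nu_t\dot\beta_t\langle Y^0_s,Y^0_t\rangle\big].$$
The bracket is $O(\Delta+\delta)$ by (4.2). Consequently
$$\mathcal B^\circ=(1-u)\mathcal B^{\rm per}+u\mathcal B^\infty+O(\varepsilon r\Delta+\delta r^2)\ge c\mu^3(\Delta^4+r^2)-C\varepsilon r\Delta .$$
Finally, $\varepsilon r\Delta\le\mu^4r^2$ if $\Delta\le\mu^4$, and $\varepsilon r\Delta\le\mu^4\Delta^4$ otherwise. Thus $\mathcal B^\circ\ge c\mu^3\varepsilon^2$. ∎

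From now on $\mu$ and $\varepsilon$ are fixed, and constants may depend on them.

### 4.3 Reduction to finitely many coordinates

Let $\Phi:\mathbb R\to\mathbb R$ satisfy $0<\Phi'\le\eta$, with $\log\Phi'$ Lipschitz of constant $\eta$. Let $n_0\ge30$, and let $\mathbf b_j$ and $\mathbf b'_j$ be the standard bases of $\mathbb R^{41}$ and $\mathbb R^{n_0}$, indexed cyclically. We choose
$$\mathbf e_n=\mathbf b_n\otimes\sum_j\zeta\big(\Phi(n/\varepsilon)-j\big)\,\mathbf b'_j .$$

**Lemma 4.3.** *For small $\eta$ the following hold, with constants independent of $\eta,n_0,\sigma,\omega$.*

*(i) If $\operatorname{dist}(\Phi_t-\Phi_s,n_0\mathbb Z)\ge10$, then $\langle g_s,X_t\rangle=\langle g_s^c,X_t^c\rangle$ and $\langle H_s,Y_t\rangle=0$.*

*(ii) Let $|\Phi_t-\Phi_s|\le10$. Then $\mathcal B(s,t)\ge c(t-s)^4$ if $|t-s|\le1$, and $\mathcal B(s,t)\ge c|\Phi_t-\Phi_s|^2$ if $|t-s|\ge1$.*

*Proof.* At time $s$ only vectors $\mathbf e_n$ with $|n-\varepsilon s|\le10$ occur, and for these $|\Phi(n/\varepsilon)-\Phi_s|\le\frac12$. This proves (i).

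For (ii) expand
$$\mathcal B=\mathcal B^\infty-\sum_{n,n'}\langle\mathbf e_n,\mathbf e_{n'}\rangle\, b_{nn'}(s,t).$$
The coefficients are bounded and vanish unless $|n-\varepsilon s|\le10$ and $|n'-\varepsilon t|\le10$. They satisfy $b_{n,n'+1}(s,t+1/\varepsilon)=b_{nn'}(s,t)$. At most one multiple $k$ of $41$ occurs as a difference $n'-n$. If none does, then $\mathcal B=\mathcal B^\infty$ and we are done.

Otherwise put $u(\tau)=U(\Phi_\tau,\Phi_{\tau+k/\varepsilon})$, so that $\langle\mathbf e_n,\mathbf e_{n+k}\rangle=1-u(n/\varepsilon)$ for the relevant $n$. From (4.3) and $|\Phi'_\tau-\Phi'_{\tau'}|\le\eta\min\{1,|\Phi_\tau-\Phi_{\tau'}|\}$ we get $|u'|\le C\eta u$. With $u=u(s)$ it follows that
$$\mathcal B=(1-u)\mathcal B^\circ(s,t-k/\varepsilon)+u\mathcal B^\infty+O(\eta u)\ge c\min\{1,|t-s-k/\varepsilon|\}^4+cu .$$
If $|t-s|\le1$, then $k=0$. If $|t-s-k/\varepsilon|<1\le|t-s|$, then $k\ne0$ and
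$$|\Phi_t-\Phi_s|^2\le C|\Phi_{s+k/\varepsilon}-\Phi_s|^2\le Cu .$$
In the remaining case $\mathcal B\ge c$. ∎

### 4.4 Proof of Theorem 2.1(ii)

Fix a small $\eta$. We choose small $\kappa,\epsilon_1,\epsilon_2>0$ and large $n_0,i_0$, in this order. The constants below do not depend on these five parameters, although the meaning of "large $t$" does.

**The curve.** Since $|X|^2$ and $|Y|^2$ are periodic, $\overline\Lambda=-\overline{\mathcal G}<0$ and $\overline{\Lambda/\nu}=\overline{\mathcal F/\nu}>0$. So $\Lambda$ takes both signs. Choose a smooth $\chi_0\ge0$ supported in $(0,\pi)$ with $\int\chi_0=\frac12$ and with $\int\chi_0\Lambda=0$ at $\sigma=0$. Put $\chi=\chi_0+\chi_0(\cdot-\pi)$.

For $i\ge i_0$ let $\theta_i$ be a multiple of $2\pi$ nearest to $(1+\kappa)^{i/N}$, and let $I_i=[\theta_i,\theta_i+2\pi]$ and $t_0=\theta_{i_0}$. Define
$$w_t=(1+\kappa)^i\Big(1+\kappa\int_0^{t-\theta_i}\chi\Big)\ \text{ on }[\theta_i,\theta_{i+1}],\qquad \Phi_t=\sum_{i\ge i_0}\frac\eta2\int_{-\infty}^te^{-\eta|\tau-\theta_i|}\,d\tau .$$
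For large $i_0$ these functions satisfy the conditions of Sections 3 and 4.3. Also, $\Phi_t$ is within $1$ of the number of $\theta_i\le t$, and $\Phi'\ge\eta/4$ within distance $1$ of each $I_i$.

We now let the parameters vary. Put $\sigma_t=\epsilon_2^2/t$. Define $\omega$ by $\omega(t_0)=0$ and by taking for $\dot\omega$ the small root of
$$\delta a_1^2(1+48\upsilon)\big((\dot\vartheta+\dot\omega)^2-\dot\vartheta^2\big)=-\langle\dot g,g\rangle\,\dot w/w, \tag{4.6}$$
with the coefficients evaluated at $\sigma=0$. Then $\dot\omega$ vanishes off the intervals $I_i$, and it and its derivatives are $O(\kappa)$. On $I_i$ it equals $\kappa\chi(t-\theta_i)$ times a $\pi$-periodic function, up to $O(\kappa^2)$.

From here on $g,H,X,\Lambda,\mathcal F,\mathcal G$ are evaluated at the current parameters $(\sigma_t,\omega_t)$. We apply Lemma 3.1 to the curves
$$(g_t,\ \epsilon_1t^{-1/2})\qquad\text{and}\qquad(H_t,\ \epsilon_2t^{-1/2}).$$
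They are bounded and Lipschitz, and $|H|$ is close to $1$. By (4.4), each quantity of Section 3 splits into an oscillating part and a drift part, marked by the superscripts $\mathrm o$ and $\mathrm d$.

**The oscillating part.** Integration by parts gives
$$x^{\rm o}=wX-\int\big(X\dot w+w\dot\omega\,\partial_\omega X\big)+o(w),$$
$$y^{\rm o}=wY-\int Y\dot w+o(w),\qquad \ell^{\rm o}=w\Lambda-\int\Lambda\dot w+o(w).$$
Here $o(w)$ collects the initial values and the terms containing $\dot\sigma$. The integrands vanish off the $I_i$ and are $O(\kappa w)$ on them.

Over a whole interval $I_i$, the integral of $\Lambda\dot w$ is $o(w)$ by the choice of $\chi_0$. The corrector component of the first integral is $O(\kappa^2w)+o(w)$, because its leading term is the integral of $\chi$ against an antiperiodic function. Since $\sum_{\theta_i\le t}w(\theta_i)\le2w_t/\kappa$, both accumulate to $O(\kappa w_t)$ for large $t$.

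By Lemma 4.3(i), the remaining components of the integrands are orthogonal to a given $g_s$, respectively $H_s$, on all but a bounded number of any $n_0$ consecutive intervals $I_i$. Take $n_0$ with $(1+\kappa)^{n_0}\ge2$. Summing a geometric series then shows that their inner products with $g_s$ and $H_s$ also accumulate to $O(\kappa w_t)$. For large $s,t$ we obtain
$$
\begin{gathered}
F^{\rm o}=w(\mathcal F+O(\kappa)),\qquad G^{\rm o}=w(\mathcal G+O(\kappa)),\\
B^{\rm o}(s,t)=w_t\big(\mathcal F_t-\langle g_s,X_t\rangle\big)+w_s\big(\mathcal G_s-\langle H_t,Y_s\rangle\big)+O(\kappa w_T).
\end{gathered}\tag{4.7}
$$

**The drift part.** For $\epsilon_2\le\epsilon_1$ we have $F^{\rm d},G^{\rm d}=O(\epsilon_1^2t^N)$. Hence $F_t,G_t\ge ct^N$ if $\kappa$ and $\epsilon_1$ are small. By (3.3),
$$B^{\rm d}(s,t)\ge c\epsilon_1^2T^{N-2}(t-s)^2 . \tag{4.8}$$
If $T\ge4\min\{s,t\}$, integrate over $[T/2,T]$ only, using the primal drift when $s<t$ and the dual drift when $t<s$. This gives
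$$B^{\rm d}(s,t)\ge c\epsilon_2^2T^N\sqrt{T/\min\{s,t\}} . \tag{4.9}$$

**The gap.** It remains to prove the first inequality in (3.2). We distinguish four cases.

*Case 1: $|\Phi_t-\Phi_s|\ge n_0-10$.* By (4.7), $B^{\rm o}\ge-CT^N$. Also $T/\min\{s,t\}\ge\frac12(1+\kappa)^{(n_0-13)/N}$. For large $n_0$, (4.9) yields $B\ge B^{\rm d}/2$.

*Case 2: $10\le|\Phi_t-\Phi_s|\le n_0-10$.* Lemmas 4.2(i) and 4.3(i), together with (4.7), give $B^{\rm o}\ge(c-C\kappa)w_T\ge0$.

*Case 3: $|\Phi_t-\Phi_s|\le10$, $|t-s|\ge1$, and $[s,t]$ meets some $I_i$.* It meets only a bounded number of them, so $w_t/w_s-1$ and $\omega_t-\omega_s$ are $O(\kappa)$. Moreover, $|\Phi_t-\Phi_s|\ge\eta/4$. By (4.7) and Lemma 4.3(ii), $B^{\rm o}\ge w_s(c\eta^2-C\kappa)\ge0$.

*Case 4: $|\Phi_t-\Phi_s|\le10$, and either $[s,t]$ meets no $I_i$ or $|t-s|\le1$.* Here $s\asymp t$. Freeze $\sigma$ at $\sigma_s$ in the integral for $B^{\rm o}$ and call the result $\tilde B$. Then
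$$B^{\rm o}-\tilde B=O\big(\epsilon_2^2T^{N-2}(t-s)^2\big).$$
If $[s,t]$ meets no $I_i$, then $w$ and $\omega$ are constant on it, and $\tilde B=w\mathcal B\ge0$.

Let $|t-s|\le1$. For fixed $\sigma$, the function $\tilde B$ and its gradient vanish on the diagonal, and
$$\partial_s\partial_t\tilde B=w_t\langle\dot g_s,g_t\rangle-w_s\langle\dot H_t,\dot Y_s\rangle .$$
This vanishes on the diagonal by the first condition in (4.5), which does not involve $\omega$. Its $t$-derivative there is
$$\dot w\langle\dot g,g\rangle+w\big(|\dot g|^2-\langle\ddot H,\dot Y\rangle\big).$$
By (4.5) and (4.6) this is zero for $\sigma=0$, so it is $O(\sigma w)$ in general. Furthermore, $\tilde B(s,\cdot)/w_s-\mathcal B(s,\cdot)$ is $O(\kappa)$ in $C^4[s-1,s+1]$. Taylor's formula now gives
$$\tilde B/w_s\ge(c-C\kappa)(t-s)^4-C\sigma|t-s|^3\ge-C\sigma^2(t-s)^2 .$$
In both situations $B^{\rm o}\ge-C\epsilon_2^2T^{N-2}(t-s)^2$.

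Thus $B\ge B^{\rm d}/2$ in all cases if $\epsilon_2/\epsilon_1$ is small. Now (4.8) and Lemma 3.1 complete the proof. ∎

## 5 Divergence for the $(p+1)$-norm

Now $Jh=h^{[q]}$, so $F$, $G$ and $B$ are sums over coordinates. The rotations used above are no longer available. Instead we use an oscillation for which the means of $h$ and $Jh$ have a negative inner product.

### 5.1 A periodic orbit with adverse drift

**Lemma 5.1.** *There are $D\in\mathbb R^{3\times2}$ and $2\pi$-periodic $C^2$ curves $Z$ in $\mathbb R^2$ and $H$ in $\mathbb R^3\setminus\{0\}$ with*
$$\overline Z=0,\qquad H=\overline H+DZ,\qquad\ddot Z=-D^\top JH,\qquad\beta:=\langle\overline H,\overline{JH}\rangle<0 .$$

The proof is given in Appendix A.2.

### 5.2 Proof of Theorem 2.2

Let $w_t=t^N$, $\delta=q/32$ and $P_i(t)=P(t+2\pi i/7)$. The periodic function $M=\langle\dot Z,Z\rangle$ has mean zero and is of class $C^{1,q}$. The curves $g$ in $\mathbb R^9$ and $h$ in $\mathbb R^{11}$ consist of three blocks:

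1. the coordinates $\dot Z$ of $g$ and $H$ of $h$;
2. for $i=1,\dots,7$, the coordinates
$$g^{(i)}_t=t^{-1/16}\Big(1+t^{-1/4}P_i(t)-\tfrac N{14}t^{-7/8}M_t\Big),$$
$$h^{(i)}_t=t^{-1/(8+8q)}\Big(1+q^{-1/2}t^{-1/4}P_i(t)+\tfrac N{14}t^{-7/8}M_t\Big);$$
3. the drift coordinate $t^{-\delta/(1+q)}$ of $h$.

Take $t_0$ so large that the parentheses lie in $[\frac12,2]$. Write $B=B_1+B_2+B_3$ accordingly. By (3.3),
$$B_3\ge cT^{N-1-\delta}(t-s)^2 . \tag{5.1}$$
For the first block the integrand in (3.1) is $w_\tau\,\partial_\tau\langle\dot Z_s-\dot Z_\tau,Z_\tau-Z_t\rangle$. Hence
$$B_1=\int_s^t\langle\dot Z_\tau-\dot Z_s,Z_\tau-Z_t\rangle\,\dot w_\tau\,d\tau . \tag{5.2}$$

**Distant times.** Let $\min\{s,t\}\le T/2$. Then $B_1=O(T^N)$. In $B_2$ the terms containing a value at the smaller endpoint contribute nonnegatively, and all other terms are $O(T^{N+7/8})$. So $B\ge B_3/2$ for large $T$.

**Comparable times.** Let $\min\{s,t\}\ge T/2$. In $B_2$ replace every power of $s$, $t$ or $\tau$ by the same power of $T$. Then expand the $q$-th powers to second order around $1$, and discard products of $M$ with $P_i$ or $M$. Each step changes $B_2$ by $O(T^{N-9/8}(t-s)^2)$.

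Summation over the seven phases removes harmonics of orders one to six in the phase. Therefore $\sum_iP_i=0$ and
$$\sum_iP_i(t)P_i(\tau)=\tfrac72\big(\cos(t-\tau)+\cos2(t-\tau)\big),$$
$$\sum_iP_i(t)P_i(\tau)^2=\tfrac74\big(2\sin(t-\tau)-\sin2(t-\tau)\big).$$
The quadratic terms from $g$ and from $h$ cancel after integration, by the substitution $\tau\mapsto s+t-\tau$. The cubic term is
$$\binom q2q^{-3/2}T^{N-7/8}\int_s^t\sum_i\big(P_i(\tau)-P_i(t)\big)P_i(\tau)^2\,d\tau=c_1T^{N-7/8}(1-\cos(t-s))^2,$$
where $c_1=\frac{7(1-q)}{8\sqrt q}>0$. Add the linear terms and (5.2), with $\dot w$ frozen at $T$. This gives
$$B_1+B_2=c_1T^{N-7/8}(1-\cos(t-s))^2+NT^{N-1}R+O\big(T^{N-9/8}(t-s)^2\big), \tag{5.3}$$
where
$$R=\int_s^t\Big(\langle\dot Z_\tau-\dot Z_s,Z_\tau-Z_t\rangle+M_\tau-\tfrac12(M_s+M_t)\Big)d\tau .$$

If $|t-s|\le\pi$, the error estimate for the trapezoidal rule gives $|R|\le C\Delta^{2+q}$. In general the integrand is periodic in $\tau$ with mean
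$$\langle\dot Z_s,Z_t\rangle-\tfrac12(M_s+M_t)=O(\Delta),$$
so $|R|\le C\Delta|t-s|$ if $|t-s|\ge\pi$.

Put $W=T^{1/8}\Delta^4+T^{-\delta}(t-s)^2$. Apply the weighted arithmetic–geometric mean inequality with weights $(\frac q2,1-\frac q2)$ and with weights $(\frac14,\frac34)$. We get
$$W\ge T^{q/32}\Delta^{2+q},\qquad W\ge T^{1/128}\Delta|t-s|^{3/2}.$$
Thus $R=o(W)$ uniformly as $T\to\infty$. By (5.1) and (5.3), $B\ge cT^{N-1}W$ for large $T$. This proves the first inequality in (3.2).

**Growth.** The first block contributes
$$-\int_{t_0}^tw_\tau\,\partial_\tau\langle\dot Z_\tau,Z_\tau-Z_t\rangle\,d\tau=O(t^N)$$
to $F_t$, and the second contributes $O(t^{N+7/8})$. The contribution of the third is positive and of exact order $t^{N+1-\delta}$. Hence $F_t\asymp t^{N+1-\delta}$, whereas $|x_t|=O(t^{N+15/16})$.

The first block of $y_t$ is $-\overline{JH}\,t^{N+1}/(N+1)+O(t^N)$, so $|y_t|\asymp t^{N+1}$. Since $D^\top\overline{JH}=0$, we have $\langle H_t,\overline{JH}\rangle=\beta$ for all $t$. Therefore
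$$G_t=\langle g_t,x_t\rangle+\langle h_t,y_t\rangle-F_t=\frac{|\beta|}{N+1}\,t^{N+1}+O(t^{N+1-\delta}).$$
All hypotheses of Lemma 3.1 hold, including the additional ones. Its proof also gives $|y^k|\asymp t_k^{N+1}\asymp k$. ∎

## 6 Conclusion

For no $p>1$ is the existence of a saddle point enough for the proximal power ALM to converge, although it is enough for $p=1$. The two norms of [10] behave differently. Bounded solution sets restore convergence to the solution set for the Euclidean norm, whereas even a unique nondegenerate solution does not suffice for the $(p+1)$-norm.

Our examples depend on $p,\lambda,\gamma$, allow extended-valued costs and use particular starting points. We have not tried to minimize their dimensions, and we make no claim about variants with averaging or varying step-sizes.

## A Missing proofs

### A.1 Proof of Lemma 4.1

**Construction.** For small $z\in\mathbb C^2$ let $\rho=1+\operatorname{Re}(z_1e^{2\mathrm it}+z_2e^{4\mathrm it})$. The lemma concerns $z=\mu(1,\mathrm i)$. We use the standard fact that the spectral projection of an analytic family of operators onto an isolated finite group of eigenvalues is analytic in the parameters [6, Chapter VII].

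Apply this to $-\rho^{-1}d^2/dt^2$ on $2\pi$-periodic functions, near the double eigenvalues $j^2$, $1\le j\le6$. Project $(\cos jt,\sin jt)^\top$ onto the spectral subspace and multiply by the inverse square root of the resulting Gram matrix. We obtain smooth $\mathbb R^2$-valued functions $\xi_j$, real analytic in $z$, with
$$\frac1\pi\int_0^{2\pi}\rho\,\xi_j\xi_j^\top=I,\qquad-\ddot\xi_j=\rho\,\Omega_j\xi_j,\qquad\Omega_j=\Omega_j^\top=j^2I+O(|z|).$$

Choose symmetric $2\times2$ matrices $Q_1,\dots,Q_6$ with equal traces such that
$$\mathcal R=\sum_j\xi_j^\top Q_j\xi_j-\rho^{2/(q-1)}$$
has no harmonics of orders $0,\pm2,\dots,\pm12$. This is a linear system with 13 equations and 13 unknowns. At $z=0$ it is nonsingular, with solution $Q_j=I/6$. So the $Q_j$ are unique, analytic and positive definite for small $z$. Set
$$X^0=\Big(\big[\tfrac12(\Omega_j^{-1}Q_j+Q_j\Omega_j^{-1})\big]^{1/2}\xi_j\Big)_j,\qquad Y^0=\big(Q_j^{1/2}\Omega_j^{-1}\dot\xi_j\big)_j .$$
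Then $H^0=(Q_j^{1/2}\xi_j)_j$ and
$$S^0(s,t)=\tfrac12\sum_j\dot\xi_j(s)^\top\big(\Omega_j^{-1}Q_j-Q_j\Omega_j^{-1}\big)\xi_j(t).$$

**Symmetry.** The construction commutes with translations of time. A translation by $\tau$ sends $z$ to $(e^{2\mathrm i\tau}z_1,e^{4\mathrm i\tau}z_2)$ and rotates $\xi_j$ through the angle $j\tau$. In particular, $\xi_j(t+\pi)=(-1)^j\xi_j(t)$. A monomial of degree $k$ in $z$ and its conjugate is multiplied by $e^{\mathrm in\tau}$, where the *weight* $n$ is even and $|n|\le4k$. This has three consequences.

- The Taylor terms of $\mathcal R$ of degree at most three contain only the harmonics that were removed. Hence $\mathcal R=O(|z|^4)$.
- The traceless parts of $\Omega_j^{-1}$ and $Q_j$ have weights $\pm2j$. For $j\ge3$ they are $O(|z|^2)$, so the commutator is $O(|z|^4)$.
- Each commutator is a skew-symmetric $2\times2$ matrix, so it has weight zero. It changes sign under time reversal, which conjugates $z$. The weight-zero monomials of degree at most two are $1,|z_1|^2,|z_2|^2$, which are unchanged by conjugation. So each commutator is $O(|z|^3)$.

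Consequently $|H^0|^{q-1}=\rho+O(\mu^4)$ and, for some real $k_1,k_2$,
$$S^0=\mu^3\big(k_1\cos(t-s)+k_2\cos2(t-s)\big)+O(\mu^4).$$

**The coefficients.** By (4.1), the periodic function $E=\frac12|g|^2+\phi^*(H^0)$ satisfies $\dot E=-\mu^3(k_1+4k_2)+O(\mu^4)$. Hence $k_1=2c_0$ and $k_2=-c_0/2$ for some $c_0$. Moreover, $E,\mathcal F,\mathcal G$ are constant on $[0,2\pi]$ up to $O(\mu^4)$. With $a=\frac{1+q}{1-q}$ we obtain
$$\dot\Lambda=\frac{3+q}{1+q}\,\rho^{-a}+\text{const}+O(\mu^4),\qquad\Lambda_{2\pi}-\Lambda_0=O(\mu^4).$$
Both $\langle g,X^0\rangle$ and $\rho\langle H^0,Y^0\rangle$ have mean zero, so
$$\tfrac32c_0\mu^3+O(\mu^4)=\overline{\rho\mathcal F}+\overline{\mathcal G}=\overline{(\rho-1)\Lambda}.$$
Let $\Pi=\frac12\sin2t+\frac14\cos4t$, a primitive of $P(2t)$. The means of $\Pi$, $\Pi P(2t)$ and $\Pi P(2t)^2$ are $0$, $0$ and $-\frac3{16}$. Integrating by parts and expanding $\rho^{-a}$ gives
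$$\tfrac32c_0=\frac{3+q}{1+q}\cdot\frac{a(a+1)}2\cdot\frac3{16},$$
which is the stated value. ∎

### A.2 Proof of Lemma 5.1

Let $\Xi$ solve $\ddot\Xi=-c_*\Xi^{[q]}$ with $\Xi_0=1$ and $\dot\Xi_0=0$. By conservation of energy it is unique and periodic. Choose $c_*>0$ so that its minimal period is $2\pi$. Then $\Xi$ is even, antiperiodic and strictly decreasing on $[0,\pi]$, with a simple zero at $\pi/2$.

Put $I(a)=\int_0^\pi(\Xi_t+a\Xi_{2t})^{[q]}dt$, so that $I(0)=0$. The bound $|(u+v)^{[q]}-u^{[q]}|\le2|u|^{q-1}|v|$ justifies differentiation under the integral, and
$$I'(0)=2q\int_0^{\pi/2}\Xi_t^{\,q-1}\,\Xi_{2t}\,dt<0 .$$
Indeed, the first factor is strictly increasing, while the second is strictly decreasing with mean zero. So we can fix $m_1=1$ and small $m_2,m_0>0$ such that $(m_0+m_1\Xi_t+m_2\Xi_{2t})^{[q]}$ has negative mean.

For $i=1,2$ consider
$$\ddot\xi_i=-c_i\Big(\xi_i^{[q]}+\epsilon^{1+q}m_i(m_0+m_1\xi_1+m_2\xi_2)^{[q]}\Big),\qquad\xi_i(0)=1,\quad\dot\xi_i(0)=0 .$$
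For $\epsilon=0$ the unique solution is $\xi_i(t)=\Xi(t\sqrt{c_i/c_*})$, and $\dot\xi_i(\pi)$ changes sign at $c_i=i^2c_*$.

Fix a small square of parameters around $(c_*,4c_*)$, and replace $u\mapsto u^{[q]}$ by a smooth uniform approximation. If $\epsilon$ and the approximation error are small, the solutions are close in $C^1[0,\pi]$ to the unperturbed ones, uniformly over the square. This follows from the Arzelà–Ascoli theorem and the uniqueness just noted. Hence $\dot\xi_i(\pi)$ has opposite signs on the two sides of the square where $c_i$ is extreme. The Poincaré–Miranda theorem yields parameters with $\dot\xi(\pi)=0$.

Letting the approximation error tend to zero along a subsequence gives such a solution of the original system. Its even $2\pi$-periodic extension is again a solution. By shrinking the square and $\epsilon>0$, we can make it arbitrarily close to $(\Xi_t,\Xi_{2t})$.

Finally, set
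$$H=\big(\xi_1,\ \xi_2,\ \epsilon(m_0+m_1\xi_1+m_2\xi_2)\big),\qquad Z_i=\frac{\xi_i-\overline{\xi_i}}{\sqrt{c_i}},\qquad D=\begin{pmatrix}\sqrt{c_1}&0\\0&\sqrt{c_2}\\\epsilon m_1\sqrt{c_1}&\epsilon m_2\sqrt{c_2}\end{pmatrix}.$$
The required equations hold, and $H$ never vanishes because $m_0\ne0$. Periodicity gives $D^\top\overline{JH}=0$, and $\overline H-(0,0,\epsilon m_0)$ lies in the range of $D$. Therefore
$$\beta=\epsilon^{1+q}m_0\,\overline{(m_0+m_1\xi_1+m_2\xi_2)^{[q]}}<0 .\qquad∎$$
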